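# Audit and Rewind: The Price of Adaptivity in Pure Exploration for Stochastic Bandits with Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adversarial corruption an adaptive exploration procedure can be made to survive, for an arbitrary task and an arbitrary structure on the means. Let $T$ be the time budget and $C$ the unknown corruption budget. Randomizing the pulls of a procedure with $D$ rounds leaves a bias of up to $DC/T$ in its estimates. We design a simulation, *Audit and Rewind* (AR), that reduces the bias to $O\big(\frac{\log D}{\log\log D}\cdot\frac CT\big)$ and multiplies the budget by only $D^{o(1)}$.

The factor $\log D/\log\log D$ is optimal, even if any polynomial increase of the budget is allowed. We construct best arm identification problems that can be solved despite a constant error in every estimate, but on which corruption at rate $O(\log\log D/\log D)$ defeats every algorithm within such a budget. Budgeted corruption is therefore strictly harder than uniformly bounded misspecification.

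At exponentially small failure probabilities, AR also applies to every fixed-budget algorithm as a black box. It turns guarantees proved without corruption into guarantees under corruption, with polylogarithmic losses.

## 1. Introduction

Consider a laboratory that improves an enzyme through many rounds of screening. The measurements of each round decide which variants are tested next. The protocol is designed to succeed when every measurement is slightly off. Now suppose that the instrument is accurate on average over the campaign, but is badly miscalibrated on a few days. One spoiled round can misdirect all later rounds, and a later check may itself be spoiled. Can the protocol be protected, and how large an average error can it then survive?

We study this question in the corruption model of Lykouris et al. (2018). For best arm identification (BAI) among $L$ unrelated items, Zhong, Cheung and Tan (2021) randomize the pulls of Sequential Halving (SH). Their algorithm PSS(2) returns an item with optimality gap $O(C\log L/T)$, and they ask whether the logarithm is fundamental. This logarithm is the number of phases of SH: the adversary can spend its whole budget in one phase. For a procedure with $D$ rounds, the same method loses a factor $D$. The underlying question is thus what adaptivity costs under corruption.

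**Main Contributions.**

1. Every $D$-round procedure can be simulated, without knowledge of $C$, so that its usual confidence intervals widen by $O\big(\frac{\log D}{\log\log D}\cdot \frac CT\big)$. The budget grows by $D^{o(1)}$. The result is non-asymptotic and does not depend on $L$ (Theorem 4.1).
2. When the target failure probability is exponentially small, any fixed-budget algorithm can be made robust using only its guarantees on uncorrupted instances (Theorem 4.3).
3. The factor $\log D/\log\log D$ cannot be improved at any polynomial overhead. The lower bound holds for all algorithms on a structured BAI problem, whether or not they work by simulation (Theorem 4.4).

**Novelty.** (i) AR measures old answers again on longer and longer time scales, and rewinds when two consecutive measurements disagree. (ii) We show that, for any corruption sequence, a suitable choice of $O(\log D/\log\log D)$ time scales suffices. (iii) Our attack hides a small error at each of many time scales. These errors rarely coincide in time, so they are cheap, but they coincide somewhere along every long chain of decisions.

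**Literature review.** Fixed-budget BAI without corruption is studied by Audibert et al. (2010), Karnin et al. (2013) and Carpentier and Locatelli (2016). Abbasi-Yadkori et al. (2018) treat stochastic and adversarial rewards together. Altschuler et al. (2019) and Mukherjee et al. (2021) contaminate each reward with a fixed probability. The closest work is Zhong et al. (2021). We adopt their model. We also use their estimator, which samples at random and divides by the expected number of pulls, as in Gupta et al. (2019).

For regret minimization, Wei et al. (2022) remove the knowledge of $C$ from algorithms that are already robust. Liu et al. (2024) use corruption-robust algorithms to handle misspecification, and our reduction goes in the opposite direction. Procedures that tolerate a bounded error in each answer are bandit analogues of the statistical query algorithms of Kearns (1998). Chen and Rakhlin (2025) study such queries, and Huber contamination, in a general interactive framework that constrains the adversary in each round. For a sample drawn in advance, Blanc and Valiant (2025) prove that adaptive and oblivious contamination are equivalent up to polynomial overhead.

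Checking a transcript and rewinding it is the basic idea of interactive coding (Schulman, 1992, 1996; Haeupler, 2014) and of noisy search (Feige et al., 1994). There the correct answers are discrete and unique, and interactive codes tolerate a constant fraction of adversarial errors. Here, two acceptable estimates need not agree. Theorem 4.4 shows that this difference rules out any constant corruption rate.

## 2. Problem Setup

There are $L$ items with unknown means $w(i)$ in a known closed interval $\mathcal M\subseteq[0,1]$. At each time step $t\in[T]$:

1. A reward vector $W_t\in[0,1]^L$ with mean $w$ is drawn, independently of the past.
2. The adversary sees $W_t$ and the whole past, and chooses $\tilde W_t=W_t+c_t\in[0,1]^L$.
3. The agent uses fresh randomness to pull an item $i_t$, and observes $\tilde W_t(i_t)$.

The adversary may know $w$ and may randomize. It must satisfy $\sum_t\|c_t\|_\infty\le C$, and the agent does not know $C$. We call $C/T$ the *corruption per step* (CPS). The agent finally produces an output, such as an item, a subset or a ranking. A *task* specifies which outputs are correct for each $w$ in some class.

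A *$(D,m)$-procedure* runs for at most $D$ rounds. In each round it chooses a *query* $s:[L]\to\{0,1,2,\dots\}$ with $\sum_i s(i)\le m$. It receives an *answer* $y(i)\in\mathcal M$ for each $i$ with $s(i)>0$. Its queries and output are functions of the earlier answers and of a random seed. The sequence of queries and answers is its *transcript*.

Without corruption, one answers by averaging $s(i)$ fresh rewards of item $i$. This takes $Dm$ pulls and gives errors $O(\sqrt{\ln(Dm/\delta)/s(i)})$ with probability $1-\delta$. SH is an example with $D=\lceil\log_2L\rceil$.

A procedure is *$\tau$-tolerant* on $w$ if its output is correct whenever all answers satisfy $|y(i)-w(i)|<\tau$. We write $a_+=\max\{a,0\}$. Constants in $O(\cdot)$ are absolute unless indicated by a subscript.

## 3. Algorithm

**Slots and blocks.** A *pass* of AR consists of slots $0,\dots,2N-1$, where $N=2^\ell$. Each slot has $M$ time steps. A *block of scale $k$* is a set of slots $[a2^k,(a+1)2^k)$ with $a$ an integer. For a block $I$, let $I^+$ be the next block of the same scale.

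**Schedules.** A *schedule* $S$ is a sequence of scales $0=k_0<k_1<\cdots$ that ends at $\ell$. Its *steps* are the pairs $k_{j-1}\to k_j$.

For an integer $g\ge1$, start from the coarse schedule $0,g,2g,\dots,\ell$, whose last step may be shorter than $g$. Choose at most $2^g$ of its steps and split each of them into steps of length one. Let $\mathcal S_g$ be the family of schedules obtained in this way. Then

$$
F:=|\mathcal S_g|\le(\ell+1)^{2^g},
$$

and each schedule has at most $\min\{\ell,p\}$ steps, where $p:=\lceil\ell/g\rceil+g2^g$.

Given $D\ge16$, we take the least $\ell$ such that $N\ge4FD$. We use two settings.

- **Setting (i):** $g=1$. Then $F=1$, $N=O(D)$ and $p=O(\log D)$.
- **Setting (ii):** $g=\max\{1,\lfloor\frac13\log_2\ell\rfloor\}$. Then $\ell=\Theta(\log D)$, both $F$ and $N/D$ are $2^{O(\ell^{1/3}\log\ell)}$, and $p=O(\log D/\log\log D)$.

**Copies and measurements.** A pass runs $Z$ *copies* in parallel. Each copy has a tolerance $\gamma\ge0$, a schedule $S$, a procedure with a fixed seed, and a stack. In each slot $u<N$, it creates an *entry* $u$ holding a query $s_u$.

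This query is measured once for each scale $k_j$ of $S$. The window of measurement $0$ is $J_0(u)=\{u\}$. For $j\ge1$, the window is $J_j(u)=I^+$, where $I$ is the block of scale $k_j$ that contains $u$. At each time step in its window, the measurement (copy, $u,j,i$) is selected with probability

$$
q=\frac{\rho\,s_u(i)}{2^{k_j}M},
$$

where $\rho$ is an integer oversampling factor. Its result is

$$
x_u^j(i)=\Pi\Big(\frac1{\rho s_u(i)}\sum_{t:\ \text{selected}}\tilde W_t(i)\Big),
$$

where $\Pi$ is the projection onto $\mathcal M$. Only items with $s_u(i)>0$ are measured.

**Audits.** We compare measurements in one of the two weighted norms

$$
\|z\|_I^{\max}=\max_{u\in I,\,i}\sqrt{s_u(i)}\,|z_u(i)|,
\qquad
\|z\|_I^{\rm rms}=\Big(\frac1{|I|}\sum_{u\in I,\,i}s_u(i)z_u(i)^2\Big)^{1/2}.
$$

Given a threshold $\sigma>0$, a block $I\subseteq[0,N)$ of scale $k_j$, $j\ge1$, *passes its audit* if

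$$
\big\|\,(|x^j-x^{j-1}|-2\gamma)_+\big\|_I\le2\sigma. \tag{3.1}
$$

> **Algorithm 1: one pass of Audit and Rewind**
>
> For each slot $u=0,\dots,2N-1$:
>
> 1. If $u<N$, each copy gives its procedure the answers on its stack and obtains the next query $s_u$. If the procedure has ended, $s_u=0$. The copy pushes entry $u$, whose answer will be $x_u^0$.
> 2. At each of the $M$ time steps, select at most one measurement, with the probabilities $q$ above, and pull its item. If none is selected, pull any item and ignore the reward.
> 3. Each copy audits the blocks $I$ in its schedule for which $I^+$ ends in this slot. If $I$ fails, the copy deletes from its stack all entries created since the start of $I$.
>
> A copy *finishes* if at least $D$ entries survive the pass.

Deleted entries continue to be measured and take part in (3.1). This simplifies the analysis.

The tolerance governs a trade-off. Each passed audit may conceal a drift of $2\gamma$, so surviving answers have bias of order $p\gamma$. On the other hand, once $\gamma$ exceeds a constant multiple of the CPS, the adversary cannot stop every schedule from finishing. AR tries several tolerances and uses the smallest one that finishes.

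## 4. Main Results

### 4.1 Upper bounds

**Theorem 4.1.** *Let $D\ge16$. The statement below holds with either*

- *(i) $\kappa=O(\log D)$ and $R=O(\log^4D)$, or*
- *(ii) $\kappa=O(\log D/\log\log D)$ and $R=O(2^{\sqrt{\log D}})$.*

*Take any $(D,m)$-procedure, any $\delta\in(0,1)$ and any $T\ge RDm$. Without knowing $C$, AR uses at most $T$ pulls and returns a complete transcript of the procedure. For every instance and adversary, with probability at least $1-\delta$, every answer in this transcript satisfies*

$$
|y(i)-w(i)|\le\sqrt{\frac{\ln(T/\delta)}{s(i)}}+\kappa\,\frac CT. \tag{4.1}
$$

Any analysis based on confidence intervals for the answers therefore carries over, with one additional term. Since $L$ does not appear, an item may stand for any experiment with a bounded outcome, such as a policy together with a statistic of its trajectory.

| Method | Bias divided by $C/T$ | Budget divided by $Dm$ |
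|---|---|---|
| Random pulls in each round, as in PSS | $O(D)$ | $O(1)$ |
| AR, setting (i) | $O(\log D)$ | $O(\log^4D)$ |
| AR, setting (ii) | $O(\log D/\log\log D)$ | $D^{o(1)}$ |
| Any method (Theorem 4.4) | $\Omega(\log D/\log\log D)$ | any fixed power of $D$ |

**Corollary 4.2.** *Let a procedure have $D\ge16$ rounds, query at most $d$ items per round, and be $\tau$-tolerant on $w$, where $\tau\le1$. Then AR solves its task with probability at least $1-\delta$ whenever*

$$
T\ge D^{1+o(1)}\,\frac{d\ln(T/\delta)}{\tau^2}
\qquad\text{and}\qquad
\frac CT\le c\,\tau\,\frac{\log\log D}{\log D},
$$

*where $c>0$ is an absolute constant.*

*Proof.* Give each queried item the weight $s(i)=\lceil4\ln(T/\delta)/\tau^2\rceil$ and apply Theorem 4.1(ii). ∎

**BAI with unrelated items.** Order the means decreasingly. Let $\Delta_{1,i}=w(1)-w(i)$ and $H_2=\max_{i\ge2}i/\Delta_{1,i}^2$. Apply Theorem 4.1(i) to SH with $m\ge64H_2\ln(T/\delta)$, and argue as in Zhong et al. (2021).

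If item 1 is eliminated, let $i$ be the worst survivor of that round. At most $2i$ items were active, so each had weight at least $m/(4i)$. By (4.1), $\Delta_{1,i}\le\Delta_{1,i}/2+2\kappa C/T$. The output therefore has gap $O(C\log\log L/T)$, compared with $O(C\log L/T)$ for PSS(2). It suffices that $T$ exceed a constant multiple of $H_2\log L\,(\log\log L)^4\ln(T/\delta)$.

**Arbitrary algorithms.** The next theorem makes no assumption on how an algorithm works or is analyzed. Let $(\nu_x)_{x\in\mathcal M}$ be a family of reward distributions with

$$
\int\Big(\frac{d\nu_x}{d\nu_y}\Big)^2d\nu_y\le e^{6(x-y)^2}\qquad(x,y\in\mathcal M). \tag{4.2}
$$

Examples are $\mathcal N(x,1)$ with $\mathcal M=[0,1]$, and $\mathrm{Bern}(x)$ with $\mathcal M=[\frac14,\frac34]$. Let $\mathbb P^\pi_{w'}$ be the law of an algorithm $\pi$ on the *uncorrupted* instance $(\nu_{w'(i)})_{i\in[L]}$. AR only simulates these rewards, so the actual rewards need not belong to the family.

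**Theorem 4.3.** *Let $\pi$ be any algorithm with budget $n\ge L\ge16$, and let $\Lambda=\ln(1/\delta)$ satisfy $5L\ln^2n\le\Lambda\le n$. The statement below holds with either*

- *(i) $\kappa=O(\log^2L)$ and $R=O(\log^6L)$, or*
- *(ii) $\kappa=O_\eta(\log L/\log\log L)$ and $R=O_\eta(L^\eta)$, for any fixed $\eta>0$.*

*For $T\ge Rn\ln(Ln/\Lambda)$, there is an algorithm with budget $T$ that does not know $C$ and has the following property. For every instance $w$, every adversary and every set $\mathcal O$ of outputs,*

$$
\sup_{w'\in\mathcal M^L:\ \|w'-w\|_\infty\le\kappa C/T}\mathbb P^\pi_{w'}[\text{output}\in\mathcal O]\le\delta^4
\quad\Longrightarrow\quad
\mathbb P[\text{output}\in\mathcal O]\le2\delta.
$$

Take $\mathcal O$ to be the outputs that are wrong for $w$. Suppose that $\pi$ produces one with probability at most $e^{-n/H}$ on all nearby clean instances. Choosing $\Lambda=n/(4H)$ gives, for large $T$, failure probability $2\exp(-T/(H\operatorname{polylog}(LH)))$ under corruption.

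A hypothesis on nearby instances is unavoidable. For Bernoulli means in $[\frac14,\frac34]$, an adversary that resamples the rewards with probability $4\epsilon$ can imitate any $w'$ within distance $\epsilon\le\frac14$ of $w$.

### 4.2 Lower bound

**Theorem 4.4.** *Fix $A\ge1$. For all sufficiently large $D$, there is a class $\mathcal W$ of Bernoulli instances with $L\le D^{6A}$ items, each having a unique best item and gap at least $1/4$, with the following properties.*

- *(a) A deterministic $D$-round BAI procedure, which queries $O(A\log D)$ items per round, is $\frac14$-tolerant on every instance in $\mathcal W$.*
- *(b) For every algorithm with budget $T\le D^A$, there are an instance in $\mathcal W$ and an adversary with*
$$
\frac CT\le3000A\,\frac{\ln\ln D}{\ln D}
$$
*such that the algorithm misses the best item with probability at least $4/5$.*

For $A>1$ and $T=\lfloor D^A\rfloor$, Corollary 4.2 and Theorem 4.4 show that the largest tolerable CPS on $\mathcal W$ is $\Theta_A(\log\log D/\log D)$. They also show that no method with $R\le D^{O(1)}$ can satisfy (4.1) with $\kappa=o(\log D/\log\log D)$.

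The instances encode a path that must be discovered one node at a time. At each node, the mean of a *dial* item indicates which of two pointers may be followed. The adversary displays a slightly wrong dial and corrects it in stages, at the ends of nested time blocks. At a typical time, only $O(1)$ corrections are pending for any dial. Yet every long path contains a node whose corrections make the chosen pointer invalid.

## 5. Proof of Theorem 4.1

The lemmas below hold for both norms and are proved in Appendix A. For a block $J$, define

$$
c(J)=\frac1{|J|M}\sum_{t\text{ in }J}\|c_t\|_\infty,
\qquad
\bar w_J(i)=\Pi\Big(w(i)+\frac1{|J|M}\sum_{t\text{ in }J}c_t(i)\Big).
$$

Then $\|\bar w_J-w\|_\infty\le c(J)$. Write $\bar w=\bar w_{[N,2N)}$. The *noise* of a measurement is

$$
\xi_u^j(i)=x_u^j(i)-\bar w_{J_j(u)}(i).
$$

Let $\xi^{\rm last}$ be the noise of a copy's last measurements, which all have window $[N,2N)$.

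**Feasibility.**

**Lemma 5.1.** *If $M\ge Z(\ell+1)\rho m$, the selection probabilities sum to at most one. The stack of a finishing copy holds a complete transcript. A copy with $\gamma=1$ always finishes.*

**Concentration.** Label each measurement by its copy, its entry, its index $j$, and the position in $[m]$ of its item within the query. Let $s_a$ and $\xi_a$ be the weight and noise of label $a$. Both are zero if the label is unused.

**Lemma 5.2.** *For every fixed set $\mathcal A$ of labels and every $x>0$, with probability at least $1-e^{-x}$,*

$$
\rho\sum_{a\in\mathcal A}s_a\xi_a^2\le73|\mathcal A|+32x.
$$

**Accuracy of surviving answers.**

**Lemma 5.3.** *Fix a copy. Let $e_u(i)=(|x_u^0(i)-\bar w(i)|-2p\gamma)_+$ if entry $u$ survives, and $e_u=0$ otherwise. If $\|\xi^{\rm last}\|_{[0,N)}\le\sigma$, then $\|e\|_{[0,N)}\le(2\ell+1)\sigma$.*

**Progress.** Fix $\gamma$, and call a block $J$ *heavy* if $c(J)>\gamma$. A step $k\to k'$ is *obstructed* at slot $u$ if some heavy block of scale $k$ lies at distance less than $2^{k'+1}$ from $u$. A slot $u<N$ is *safe* for $S$ if no step of $S$ is obstructed at $u$.

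**Lemma 5.4.** *If $\gamma\ge72\,c([0,2N))$, then some $S\in\mathcal S_g$ has at least $N/(2F)$ safe slots.*

Call the audit of a block $I$ of scale $k_j$ *noisy* if $\|\xi^j\|_I>\sigma$ or $\|\xi^{j-1}\|_I>\sigma$.

**Lemma 5.5.** *In the copy $(\gamma,S)$, an entry created in a safe slot can be deleted only by a noisy audit.*

The last three lemmas hold for every realization of the corruptions, so they cover adaptive adversaries.

**Final steps.** Use the max norm, and set

$$
\Lambda=\ln\frac T\delta,\quad
\sigma=\frac{\sqrt\Lambda}{2\ell+1},\quad
\rho=105(2\ell+1)^2,\quad
M=\Big\lfloor\frac T{4N}\Big\rfloor .
$$

AR makes two passes.

- The first pass has one copy, with $\gamma=1$ and any schedule in $\mathcal S_g$. Let $\gamma_*\ge0$ be the least tolerance at which all of its audits would pass. It would have evolved identically with tolerance $\gamma_*$, so we regard it as a finishing copy with that tolerance.
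- The second pass has a copy $(2^{-h}\gamma_*,S)$ for each $h\in\{0,\dots,\ell+1\}$ and each $S\in\mathcal S_g$.

AR returns the transcript of a finishing copy with the least tolerance $\hat\gamma$. Since $Z\le(\ell+2)F$, Lemma 5.1 applies once $T$ exceeds a constant multiple of $NF\ell^4m$. This gives the stated values of $R$.

The two passes have at most $T$ labels in total. Apply Lemma 5.2 to each of them with $x=\Lambda\ge1$. With probability at least $1-\delta$, every label satisfies $\sqrt{s_a}|\xi_a|\le\sigma$. Assume this event, on which no audit is noisy.

In each pass, $c([0,2N))\le\bar c:=4C/T$. Every block then has $c(J)\le2N\bar c$, which implies $\gamma_*\le2N\bar c$.

We claim that $\hat\gamma\le144\bar c$. This is immediate if $\gamma_*\le144\bar c$. Otherwise, since the least tolerance of the second pass is at most $\bar c$, one of its tolerances lies in $[72\bar c,144\bar c]$. By Lemmas 5.4 and 5.5, some copy with this tolerance keeps at least $N/(2F)\ge D$ entries. This proves the claim.

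Finally, $\|\bar w-w\|_\infty\le2\bar c$. Lemma 5.3 shows that every returned answer satisfies

$$
|y(i)-w(i)|\le\sqrt{\Lambda/s(i)}+2p\hat\gamma+2\bar c
\le\sqrt{\Lambda/s(i)}+1160\,p\,\frac CT.
$$

This is (4.1). ∎

## 6. Conclusion

**Summary and Future Work.** At polynomial overhead, the worst-case price of $D$ rounds of adaptivity under corruption is a factor $\Theta(\log D/\log\log D)$ in the bias. A single simulation attains this factor for every procedure, at subpolynomial overhead.

Our results have three limitations. AR takes $\delta$ as an input, whereas PSS does not. Theorem 4.4 concerns budgets smaller than the number of items, so it does not show that Theorem 4.3 is tight when $L$ is fixed and $T\to\infty$. The lower bound also relies on structure among the means, so it does not contradict the conjecture of Zhong et al. (2021) that unstructured BAI needs no such factor.

## Appendix A. Proofs of the lemmas

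### A.1 Proof of Lemma 5.1

Fix a slot, a copy and an index $j$. At most $2^{k_j}$ entries have this slot in their $j$-th window. Their selection probabilities sum to at most $\rho m/M$. Summing over copies and indices gives the first claim.

Deletions remove a suffix of the stack. A surviving entry therefore has the same predecessors as when it was created, and the stack is always a partial transcript, possibly followed by empty queries. With $D$ entries, the transcript is complete.

All measurements lie in $[0,1]$, so (3.1) always holds when $\gamma=1$. ∎

### A.2 Proof of Lemma 5.2

Let $i_a$ be the item of label $a$. Let $q_{t,a}$ be its selection probability at time $t$, and let $Y_{t,a}$ indicate that it is selected. Put $\omega_a=\rho s_a=\sum_tq_{t,a}$ and

$$
X_a=\sum_t\Big[(Y_{t,a}-q_{t,a})\tilde W_t(i_a)+q_{t,a}\big(W_t(i_a)-w(i_a)\big)\Big].
$$

Since $\Pi$ is a contraction, $|\xi_a|\le\min\{1,|X_a|/\omega_a\}$.

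Let $\lambda_a\in[-1,1]$ be determined before the window of $a$ starts. Condition on the past, on $W_t$ and on $c_t$. At most one label is selected, and $e^y-1-y\le y^2$ for $|y|\le1$. Hence

$$
\mathbb E\exp\Big(\sum_a\lambda_a(Y_{t,a}-q_{t,a})\tilde W_t(i_a)\Big)\le\exp\Big(\sum_aq_{t,a}\lambda_a^2\Big).
$$

Given only the past, Hoeffding's lemma and the Cauchy–Schwarz inequality give

$$
\mathbb E\exp\Big(\sum_a\lambda_aq_{t,a}(W_t(i_a)-w(i_a))\Big)
\le\exp\Big(\tfrac18\Big(\sum_aq_{t,a}|\lambda_a|\Big)^2\Big)
\le\exp\Big(\sum_aq_{t,a}\lambda_a^2\Big).
$$

Iterating over $t$ yields

$$
\mathbb E\exp\Big(\sum_{a\in\mathcal A}(\lambda_aX_a-2\omega_a\lambda_a^2)\Big)\le1. \tag{A.1}
$$

Define the integer vector $U$ by $U_a=\operatorname{sign}(X_a)\lfloor\sqrt{\omega_a}\min\{1,|X_a|/\omega_a\}\rfloor$, with $U_a=0$ for unused labels. Fix $z\in\mathbb Z^{\mathcal A}$. Take $\lambda_a=z_a/(4\sqrt{\omega_a})$ if $0<|z_a|\le\sqrt{\omega_a}$, and $\lambda_a=0$ otherwise.

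On the event $U=z$, the exponent in (A.1) is at least $\|z\|_2^2/8$. Thus $\mathbb P[U=z]\le e^{-\|z\|_2^2/8}$, and

$$
\mathbb Ee^{\|U\|_2^2/16}\le\Big(\sum_{k\in\mathbb Z}e^{-k^2/16}\Big)^{|\mathcal A|}\le9^{|\mathcal A|}.
$$

By Markov's inequality, $\|U\|_2^2\le16(|\mathcal A|\ln9+x)$ with probability at least $1-e^{-x}$. The lemma follows from $\omega_a\xi_a^2\le2U_a^2+2$. ∎

### A.3 Proof of Lemma 5.3

For a surviving entry, the triangle inequality gives

$$
e_u\le\sum_{j\ge1}\big(|x_u^j-x_u^{j-1}|-2\gamma\big)_++|\xi_u^{\rm last}|.
$$

Fix $j$, and set the $j$-th summand to zero on deleted entries. Every block of scale $k_j$ that contains a surviving entry passed its audit. Hence the summand has norm at most $2\sigma$ on each block of this scale. For either norm, the norm on $[0,N)$ is at most the largest of these block norms. There are at most $\ell$ summands, so $\|e\|_{[0,N)}\le2\ell\sigma+\sigma$. ∎

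### A.4 Proof of Lemma 5.4

As in the Calderón–Zygmund decomposition, let $\mathcal J$ be the family of maximal heavy blocks in $[0,2N)$. They are disjoint, and the assumption on $\gamma$ gives

$$
\sum_{J\in\mathcal J}|J|\le N/36.
$$

First discard the slots $u$ with $\operatorname{dist}(u,J)<4|J|$ for some $J\in\mathcal J$. There are at most $9\sum_J|J|\le N/4$ of them.

Next, let $f(u)$ count the blocks $J\in\mathcal J$ with $\operatorname{dist}(u,J)<2^{g+1}|J|$. We have

$$
\sum_uf(u)\le(2^{g+2}+1)N/36\le5\cdot2^gN/36.
$$

Discard also the slots with $f(u)>2^g$, of which there are fewer than $N/4$. At least $N/2$ slots of $[0,N)$ remain.

Let $u$ be a remaining slot, and suppose that a step $k\to k'$ is obstructed at $u$. The obstructing block lies in some $J\in\mathcal J$, and

$$
2^k\le|J|,\qquad4|J|\le\operatorname{dist}(u,J)<2^{k'+1}. \tag{A.2}
$$

This is impossible when $k'=k+1$, so no step of length one is obstructed at $u$.

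For a coarse step, $k'\le k+g$. Then (A.2) shows that $J$ is counted by $f(u)$ and that $2^k\le|J|<2^{k'}$. Distinct obstructed coarse steps thus give distinct blocks $J$, and there are at most $2^g$ such steps. Splitting them gives a schedule in $\mathcal S_g$ for which $u$ is safe. The pigeonhole principle over the $F$ schedules completes the proof. ∎

### A.5 Proof of Lemma 5.5

The audit of a block $I$ of scale $k_j$ can delete only entries in $I\cup I^+$. Suppose that this set contains a safe slot $u$.

Every block of scale $k_{j-1}$ inside $I\cup I^+$ is at distance less than $2^{k_j+1}$ from $u$, so none is heavy. Their union $I^+$ is not heavy either. Thus every window $J$ used in this audit satisfies $\|\bar w_J-w\|_\infty\le\gamma$. On $I$, it follows that

$$
(|x^j-x^{j-1}|-2\gamma)_+\le|\xi^j|+|\xi^{j-1}|.
$$

The audit therefore passes unless it is noisy. ∎

## Appendix B. Proof of Theorem 4.3

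We feed $\pi$ with simulated rewards whose means are measured by AR. We then show that these means are close, in likelihood, to those of one fixed clean instance.

For part (i), use setting (i) and $V=\lceil\log_2L\rceil$. For part (ii), use setting (ii) and $V=\min\{\lceil3/\eta\rceil,\lceil\log_2L\rceil\}$. Put

$$
B=\lceil L^{1/V}\rceil\ge2,\qquad m=\lceil n/L\rceil,\qquad m_j=mB^j,\qquad D=3BL.
$$

**Step 1: a procedure that runs $\pi$.** Divide the reward stream of each item $i$ into *chunks* $(i,j)$ of length $m_j$, for $0\le j\le V$. These suffice because $m_V\ge n$.

Fix a grid of at most $n+1$ points of $\mathcal M$ that approximates every point of $\mathcal M$ within $1/n$. Draw in advance the seed of $\pi$ and a table. For each chunk $(i,j)$ and grid point $z$, the table holds $m_j$ independent samples from $\nu_z$. All copies share the seed and the table.

A copy with tolerance $\gamma$ sets $h=2p\gamma$ and runs $\pi$. When $\pi$ first needs chunk $(i,j)$, the procedure spends $B^j$ rounds querying item $i$ with weight $m$. Let $y_{ij}$ be the average of the answers, and set

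$$
z_{ij}=\begin{cases}z_{i,j-1}&\text{if }j\ge1\text{ and }|y_{ij}-y_{i,j-1}|\le4h,\\ y_{ij}&\text{otherwise (a reset).}\end{cases}
$$

The chunk is filled from the table at the grid point $\hat z_{ij}$ nearest to $z_{ij}$.

Suppose that $\pi$ pulls item $i$ a total of $n_i$ times and that its last chunk has index $j\ge1$. Then $m_{j-1}<n_i$, so the item takes at most $2B^j\le2Bn_i/m$ rounds. An item that uses only chunk $0$ takes one round. There are thus at most $L+2BL\le D$ rounds, and the used chunks have total length at most $Dm$.

**Step 2: parameters.** Run one pass with the rms norm and $M=\lfloor T/(2N)\rfloor$. Define $\sigma$ by

$$
N(2\ell+1)^2\sigma^2=E:=\frac{\Lambda}{64\cdot402\,V^2}.
$$

Let $\gamma_0$ be the largest power of two with $10Vp\gamma_0\sqrt{Dm}\le\sqrt\Lambda/8$. Use all copies $(\gamma,S)$ with $\gamma\in\{1,\frac12,\dots,\gamma_0\}$ and $S\in\mathcal S_g$. Then $Z=O(F\ln(Ln/\Lambda))$ and $\ln Z=O(\Lambda)$. Take

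$$
\rho=\Big\lceil\frac{16F\,[73N(\ell+1)+32(\Lambda+\ln Z)]}{N\sigma^2}\Big\rceil=O(FV^2\ell^3N/L).
$$

Lemma 5.1 requires a budget of

$$
O\big(n\,(N/L)^2F^2V^2\ell^4\ln(Ln/\Lambda)\big).
$$

In part (i), $B=2$ and $F=1$, so this is $O(n\log^6L\,\ln(Ln/\Lambda))$. In part (ii), $B\le2L^{\eta/3}$, so it is at most $nL^{2\eta/3+o(1)}\ln(Ln/\Lambda)$. The algorithm returns the output of a finishing copy with the least tolerance $\hat\gamma$.

**Step 3: a small tolerance finishes.** Each query has at most one item, so a copy needs at most $N(\ell+1)$ labels. By Lemma 5.2, with probability at least $1-\delta$, every copy satisfies

$$
\Xi:=\sum_as_a\xi_a^2\le\frac{N\sigma^2}{16F}. \tag{B.1}
$$

Assume this event. In particular, $\|\xi^{\rm last}\|_{[0,N)}\le\sigma$.

A noisy audit of $I$ involves measurements that contribute more than $|I|\sigma^2$ to $\Xi$. Each measurement takes part in at most two audits, and each audit deletes at most $2|I|$ entries. Noisy audits therefore delete at most $4\Xi/\sigma^2\le N/(4F)$ entries.

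Let $\bar c=2C/T\ge c([0,2N))$. By Lemmas 5.4 and 5.5, for each tolerance $\gamma\ge72\bar c$, some copy keeps at least $N/(4F)\ge D$ entries. Since $\gamma=1$ always finishes, $\hat\gamma\le\max\{\gamma_0,144\bar c\}$.

In the returned copy, put $e_{ij}=(|y_{ij}-\bar w(i)|-h)_+$ and $E_i=\sum_jm_je_{ij}^2$. Here and below, sums range over the used chunks. Lemma 5.3 and Jensen's inequality give $\sum_iE_i\le E$.

**Step 4: a nearby clean instance.** Let $H=(4V+1)h\le10Vp\hat\gamma$. The reset rule gives $|z_{ij}-y_{ij}|\le4Vh$, and so

$$
|z_{ij}-\bar w(i)|\le H+e_{ij}.
$$

Let $v(i)$ be the projection of the last value $z_{ij}$ onto $[\bar w(i)-H,\bar w(i)+H]$. If $\pi$ never pulls $i$, let $v(i)=\bar w(i)$. In both cases $v(i)\in\mathcal M$.

Let $j^*$ be the index of the last reset of item $i$. Then $|z_{ij}-v(i)|\le e_{ij}$ for $j\ge j^*$, and $|z_{ij}-v(i)|\le2H+e_{ij}$ for $j<j^*$.

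If $j^*\ge1$, the reset implies $e_{ij^*}+e_{i,j^*-1}>2h$, so $m_{j^*-1}h^2\le E_i$. Also, $\sum_{j<j^*}m_j\le2m_{j^*-1}$. In all cases,

$$
\sum_jm_j(z_{ij}-v(i))^2\le\big(2+16(4V+1)^2\big)E_i\le402V^2E_i.
$$

Set $\kappa=2884Vp$, which has the order claimed in the theorem. We have

$$
\|v-w\|_\infty\le H+2\bar c\le10Vp\gamma_0+\kappa C/T.
$$

Let $w'\in\mathcal M^L$ be the coordinatewise projection of $v$ onto the $\ell_\infty$-ball of radius $\kappa C/T$ around $w$. Then

$$
\Big(\sum_{i,j}m_j(\hat z_{ij}-w'(i))^2\Big)^{1/2}
\le\sqrt{402V^2E}+10Vp\gamma_0\sqrt{Dm}+\frac{\sqrt{Dm}}n.
$$

Each term on the right is at most $\sqrt\Lambda/8$. For the last term, use $Dm\le6n^2$ and $\Lambda\ge384$. Therefore

$$
\sum_{i,j}m_j(\hat z_{ij}-w'(i))^2\le\Lambda/6. \tag{B.2}
$$

**Step 5: change of measure.** The values $\hat z$ may depend on the table and on the adversary, so we take a union bound over them. A *pattern* assigns to each chunk either a grid point or the symbol "unused". The number of patterns is at most

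$$
(n+2)^{L(V+1)}\le e^{\Lambda/2},
$$

because $\Lambda\ge5L\ln^2n$. Call a pattern *admissible* if it satisfies (B.2) for some $w'\in\mathcal M^L$ within distance $\kappa C/T$ of $w$.

Fix an admissible pattern and its $w'$. Consider the event that $\pi$, fed from the table according to this pattern, reads no unused chunk and outputs an element of $\mathcal O$. This event depends only on the seed and the table. By (4.2) and the Cauchy–Schwarz inequality, its probability is at most

$$
e^{\Lambda/2}\,\mathbb P^\pi_{w'}[\text{output}\in\mathcal O]^{1/2}\le e^{\Lambda/2}\delta^2.
$$

The union of these events has probability at most $e^\Lambda\delta^2=\delta$. On the event (B.1), the returned pattern is admissible. Hence $\mathbb P[\text{output}\in\mathcal O]\le2\delta$. ∎

## Appendix C. Proof of Theorem 4.4

Notation in this appendix is local. Set

$$
K=\Big\lfloor\frac{\ln D}{8\ln\ln D}\Big\rfloor,\quad
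r=\lceil D^{A/K}\rceil,\quad
N=r^K,\quad
Q=2\Big\lfloor\frac K{8A}\Big\rfloor,\quad
b=\lceil\ln^3D\rceil.
$$

Then $D^A\le N\le2^KD^A=D^{A+o(1)}$. Moreover, $(6b)^K=D^{3/8+o(1)}$ and $r^Q\le N^{1/(4A)}=D^{1/4+o(1)}$. For large $D$, therefore,

$$
b\,(6b)^Kr^Q\le D-1. \tag{C.1}
$$

### C.1 The instances

We build a graph with layers $0,\dots,D$. Let $N_0=400N^2$.

- Layer $0$ has one *good* node, the root.
- Each of the layers $1,\dots,D-1$ has $N_0$ good nodes and $N_0$ *bad* nodes. The nodes of each type are indexed by $[N_0]$.
- Layer $D$ has $N_0$ bad nodes and one good node, the *target*.

Each node $v$ in a layer below $D$ has a *dial* $\theta(v)\in\mathbb Z_Q$, a left pointer and a right pointer. The left pointer is *blocked* if $\theta(v)=Q/2$, and the right pointer is blocked if $\theta(v)=0$.

Each pointer has an index in $[N_0]$ and leads to a node of the next layer with that index. This node is good if $v$ is good and the pointer is not blocked. Otherwise it is bad. In layer $D$, all good destinations are the target.

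As in the lower bound of Childs et al. (2003), the nodes have hidden names. Let $q=\lceil5\log_2N\rceil$. Give the nodes distinct names in $\{0,1\}^q$, with the root named $0^q$. Every string in $\{0,1\}^q$ owns one dial item and $2q$ pointer items. Thus $L=2^q(2q+1)\le D^{6A}$ for large $D$.

For a node $v$ in a layer below $D$, the dial item has mean $\phi(\theta(v))$, where

$$
\phi(\theta)=\frac14+\frac{\min\{\theta,Q-\theta\}}Q,\qquad\theta\in\{0,\dots,Q-1\}.
$$

Its pointer items have means in $\{\frac14,\frac34\}$ that spell the names of its two children. The dial item of the target has mean $1$. All other items have mean $\frac12$. Let $\mathcal W$ contain all instances obtained in this way. The target's dial item is the unique best item, with gap at least $\frac14$.

**Proof of (a).** Start at the root. In each round, query the $2q+1$ items of the current name. Go left if the answer for the dial item is at most $\frac12$, and go right otherwise. If all errors are below $\frac14$, the names are read correctly and no blocked pointer is followed. After $D$ rounds, the procedure holds the name of the target.

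For (b), choose the dials and pointer indices independently and uniformly, and choose the remaining names by a uniform injection. It suffices to bound the success probability averaged over this choice.

### C.2 The attack

Number the time steps from $0$. If $T<N$, let time run to $N-1$ with no further pulls. A block of scale $k$ is now an interval $[ar^k,(a+1)r^k)$ of time steps. Let $I_k(t)$ be the block of scale $k$ that contains $t$. The *sub-blocks* of a block of scale $k$ are its $r$ blocks of scale $k-1$.

The adversary draws the following independent coins:

- $\beta(I)\sim\mathrm{Bern}(1/K)$ for each block $I$ of scale less than $K$;
- $\chi_k(t)\sim\mathrm{Bern}(1/2)$ for each $k\in[K]$ and each time $t$.

A node $v$ is *visited* at the first time $\tau=\tau(v)$ at which one of its items is pulled. For $0\le k\le K$, define in $\mathbb Z_Q$

$$
\theta^k(v)=\theta(v)-\sum_{j=k+1}^K\beta(I_{j-1}(\tau))\,\chi_j(\tau).
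$$

Thus $\theta^K(v)=\theta(v)$ and

$$
\theta^k(v)=\theta^{k-1}(v)+\beta(I_{k-1}(\tau))\,\chi_k(\tau). \tag{C.2}
$$

At time $t\ge\tau$, the *displayed dial* of $v$ is $\theta^{k-1}(v)$, where $k\ge1$ is the least scale with $t\in I_k(\tau)$. For a node not visited before time $t$, the adversary applies this rule with $\tau=t$. It therefore does not need to know the current pull.

With this $k$, we have $I_{j-1}(\tau)=I_{j-1}(t)$ for all $j>k$. Hence every displayed dial is within

$$
H_t:=1+\sum_{j=1}^{K-1}\beta(I_j(t))
$$

steps of the true dial, and $\mathbb EH_t\le2$. The displayed mean $x$ and true mean $\mu$ of a dial item therefore satisfy $|x-\mu|\le H_t/Q$.

At time $t$, the adversary intervenes with probability $\alpha_t=\min\{1,4H_t/Q\}$. If it intervenes, it redraws the reward of each dial item in the layers below $D$ from $\mathrm{Bern}(\mu+(x-\mu)/\alpha_t)$. This parameter lies in $[0,1]$ because $\mu,x\in[\frac14,\frac34]$. Given the past, the instance and the coins $\beta,\chi$, a pull of this item then has law $\mathrm{Bern}(x)$.

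The expected total corruption is at most $8T/Q$. Set $C=80T/Q$, and let the adversary stop if it would exceed $C$. By Markov's inequality, it stops with probability at most $1/10$. For large $D$, this $C$ satisfies the bound in (b). We analyze the adversary that never stops, and add $1/10$ at the end.

### C.3 Reduction to a game on a tree

We give the agent extra information. When it visits a node, the names of the children are *exposed*. The root's name is exposed from the start. At every time, the agent is told the displayed dials of all visited nodes. When it pulls an item of a string that names no node, it is told so. Until the target is visited, the agent can simulate its rewards from this information.

Generate the instance lazily. Draw the dial and pointer indices of a node when it is visited. Draw a newly exposed name uniformly among the strings that are neither exposed nor already tried. Consider three *accidents*:

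1. A newly drawn pointer index equals an earlier one.
2. The agent pulls or outputs an item of a node whose name is not exposed.
3. The agent visits a good node of layer $D-1$.

Without an accident, the target is not exposed and the output is wrong.

At most $2N$ indices are drawn, so the first accident is of type 1 with probability at most $(2N)^2/N_0=1/100$. There are at most $2DN_0+2=O(N^3)$ nodes, and the unexposed names are uniform among the remaining strings. The first accident is therefore of type 2 with probability at most

$$
\frac{(N+1)(2DN_0+2)}{2^q-3N-2}=o(1).
$$

Until the first accident, the process coincides with the following *tree game*, driven by the same draws. The nodes form a binary tree of depth $D$. Each visited node in a layer below $D$ receives a fresh uniform dial and two children with fresh names. A string that is not exposed when it is tried names no node. Dials are displayed as in C.2.

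A *chain* is a sequence of visited nodes in layers below $D$, each a child of its predecessor, with one chosen pointer at each node. At every node except the last, the chosen pointer leads to the next node. Visit times strictly increase along a chain.

If the first accident is of type 3, the tree game contains a chain of $D-1$ nodes with no blocked chosen pointer. It remains to show that this is unlikely.

### C.4 Every long chain uses a blocked pointer

**Lemma C.1.** *In the tree game, with probability $1-o(1)$, every chain of at least $D-1$ nodes has a blocked chosen pointer.*

*Proof.* When a node is visited, $\theta(v)$ is fresh and uniform. Hence $\theta^0(v)$ is uniform and independent of the past and of all coins $\beta,\chi$. We may thus draw $\theta^0(v)$ instead, and define the later values by (C.2).

Let $I$ be a block of scale $k\ge1$. The *coins of $I$* are the values $\beta(I')$ for its sub-blocks $I'$ and the values $\chi_k(t)$ for $t\in I$. They affect no displayed dial until $I$ has ended. They are therefore independent of the tree explored up to the end of $I$, together with the values $\theta^{k-1}(v)$ of the nodes visited in $I$.

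For a node $v$ of a chain, let $d_k(v)\in\{0,\dots,Q-1\}$ be the number of $+1$ steps from $\theta^k(v)$ to the dial value that blocks its chosen pointer. Call $v$ *favorable at scale $k$* if

$$
\chi_k(\tau(v))=\mathbb 1\{d_{k-1}(v)>0\}.
$$

By (C.2), a favorable node satisfies

$$
d_k(v)=\big(d_{k-1}(v)-\beta(I_{k-1}(\tau(v)))\big)_+. \tag{C.3}
$$

A chain is *in $I$* if all of its nodes are visited in $I$. We claim that, with probability $1-o(1)$, the following hold for every block $I$ of scale $k\ge1$ and every chain $P$ in $I$.

- **(E1)** For each $d\in\{0,\dots,Q-1\}$, if the set $\{v\in P:d_{k-1}(v)\le d\}$ has at least $b$ nodes, then at least a third of them are favorable at scale $k$.
- **(E2)** For each $\lambda\in[N]$, if at least $b$ sub-blocks each contain at least $\lambda$ nodes of $P$, then one of these sub-blocks has $\beta=1$.

Indeed, condition on the tree at the end of $I$ and on the values $\theta^{k-1}$ of the nodes visited in $I$. Distinct nodes have distinct visit times, so they are favorable independently with probability $1/2$. One instance of (E1) fails with probability at most $e^{-b/18}$, by Hoeffding's inequality. One instance of (E2) fails with probability at most $e^{-b/K}$.

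There are at most $N$ blocks of positive scale. A chain is determined by its first node, its last node and its last pointer, so each block has at most $2N^2$ chains. For large $D$, the total failure probability is at most $4N^4e^{-b/K}=o(1)$.

Assume (E1) and (E2), and put

$$
\lambda_{k,e}=b\,3^K(2b)^kr^e.
$$

We prove the following by induction on $k$.

> For $0\le e<Q$, every chain of at least $\lambda_{k,e}$ nodes in a block of scale $k$ has at least $b\,3^{K-k}$ nodes with $d_k\le Q-1-e$.

For $k=0$, the statement is vacuous, since at most one node is visited per time step. For $e=0$, it is immediate. Let $k,e\ge1$, and let $P$ be such a chain. The part of $P$ in any sub-block is again a chain.

*Case 1: some sub-block contains at least $\lambda_{k-1,e}$ nodes of $P$.* By induction, at least $b\,3^{K-k+1}$ of them have $d_{k-1}\le Q-1-e$. By (E1) and (C.3), at least a third of these have $d_k\le Q-1-e$.

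*Case 2: no sub-block does.* Then at least $b$ sub-blocks each contain at least $\lambda_{k-1,e-1}$ nodes of $P$. Otherwise we would have

$$
|P|<b\lambda_{k-1,e}+r\lambda_{k-1,e-1}=(b+1)\lambda_{k-1,e}\le\lambda_{k,e}.
$$

By (E2), one of these sub-blocks has $\beta=1$. By induction, it contains at least $b\,3^{K-k+1}$ nodes of $P$ with $d_{k-1}\le Q-e$. Apply (E1) to the part of $P$ in this sub-block. By (C.3), at least a third of these nodes have $d_k\le Q-1-e$. This completes the induction.

Take $k=K$ and $e=Q-1$. By (C.1), every chain of at least $D-1$ nodes has a node with $d_K=0$. Since $\theta^K$ is the true dial, the chosen pointer of this node is blocked. ∎

Combining the bounds, the success probability averaged over $\mathcal W$ is at most $\frac1{10}+\frac1{100}+o(1)\le\frac15$. Some instance in $\mathcal W$ therefore has success probability at most $\frac15$, which proves (b). ∎
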